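# An Eckart–Young theorem for Gaussian and polynomial kernel networks in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation by networks with \(n\) Gaussian or polynomial kernel units with free centres is studied in the norm of the reproducing kernel Hilbert space. The best error is at least the error of the best rank-\(n\) approximation of a Hankel form of the target. We prove a converse for every target, every \(n\) and every input dimension \(d\): networks with \(C(d,\varepsilon)n\) units with complex centres attain this lower bound within a factor \(1+\varepsilon\). For finite Gaussian expansions, real centres cost one further logarithmic factor, which cannot be removed. If the expansion has nonnegative coefficients, \(C(d,\varepsilon)n\) of its own centres suffice. The constant has to grow at least exponentially with \(d\). For the Gaussian kernel and the square loss, the results give lower and upper bounds, computable from the sample, on the regularized empirical error achievable with a limited number of units.

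## 1 Introduction

A network trained on a sample \((x_1,y_1),\dots,(x_m,y_m)\) should fit the sample and also behave regularly away from it. A standard way to combine the two requirements is to minimize the empirical error plus a multiple of the squared norm in a reproducing kernel Hilbert space (RKHS) [12]. By the Representer Theorem [10], the minimum is attained by a network with one kernel unit at each input \(x_i\). For large samples one wants far fewer units.

Kůrková and Sanguineti [16] asked how much is lost when only \(n\) units, with arbitrary centres, are allowed. They bounded the loss from above by means of the Maurey–Jones–Barron theorem [5]. Sharper upper bounds use compactness or smoothness of the set of units [18, 23], or the eigenvalues of the kernel [3, 13, 22]. Matching lower bounds are known for worst cases over some classes of targets [17, 21, 23].

Such estimates do not tell how many units a given target needs. Nor do they tell whether centres selected from the data can compete with optimized centres, such as those of reduced set methods [9]. The difficulty is that free centres may coalesce while the output weights grow without bound. Classical inverse theorems for kernels assume separated centres [19], and for \(d\ge2\) the usual isotropic Bernstein inequality can fail for free Gaussians [27].

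For matrices, best \(n\)-term approximation is described by singular values [11]. For rational functions of one variable, the Adamjan–Arov–Krein theorem [1] gives such a description through Hankel operators. A version for positive semidefinite Toeplitz matrices, with logarithmic losses, is in [15]. For Gaussians, Hankel forms of finite rank and in Schatten classes were described in [14], and their rank is used to count terms in quantum optics [26]. Low-rank approximation of moment matrices gives the lower bounds for univariate Gaussian mixtures in [17]. For polynomial kernels in several variables, the rank of the Hankel matrix need not equal the number of units, even when limits are allowed [8]. Quasi-optimal approximation has been obtained near tensors of low rank that satisfy nondegeneracy conditions [20].

We show that, in each fixed dimension, the singular values of one Hankel form determine the best error up to a constant factor in the number of units, provided complex centres are allowed. No assumption is made on the target, on the separation of the centres or on the size of the weights. We know of no earlier estimate of this kind in several variables. The proof turns a low-rank approximation of the Hankel form into an integral representation of the target by means of Skoda's division theorem [24]. This representation is then sparsified by a variant of the Maurey–Jones–Barron theorem.

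Section 2 contains notation and the tools that we quote. Section 3 proves the main estimate. Section 4 treats Gaussian networks with real centres and with centres at the data, and shows that the restrictions in our results are needed. Section 5 applies the estimates to the regularized empirical error.

## 2 Preliminaries

For a subset \(G\) of a Hilbert space, \(\operatorname{span}_nG\) is the set of linear combinations of at most \(n\) elements of \(G\). The distance of \(f\) from a set \(M\) is written \(\|f-M\|\). If \(f=\sum a_ig_i\) with unit vectors \(g_i\in G\), the Maurey–Jones–Barron theorem gives \(\|f-\operatorname{span}_nG\|\le\|a\|_1/\sqrt n\).

We consider two kernels on \(\mathbb R^d\):
\[
K(x,y)=e^{-|x-y|^2/2}\quad\text{(Gaussian)},\qquad K(x,y)=(1+x\cdot y)^k,\ k\ge2\quad\text{(polynomial)}.
\]
Other widths are obtained by rescaling. Let \(\mathcal H_K\) be the complexified RKHS, and put
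\[
G_K=\{K(\cdot,c):c\in\mathbb R^d\},\qquad G_K^{\mathbb C}=\{K(\cdot,z):z\in\mathbb C^d\},
\]
where \(K\) is continued analytically in its second argument. For a real target, passing to the real part of a network does not increase the error. The real part of a weighted Gaussian unit with a complex centre is a multiple of a modulated Gaussian \(e^{-|x-c|^2/2}\cos(\omega\cdot x+b)\).

**A scale of spaces.** Put \(\kappa(z,w)=e^{z\cdot\bar w}\) in the Gaussian case and \(\kappa(z,w)=(1+z\cdot\bar w)^k\) in the polynomial case. Call \(\alpha\in(0,1]\) *admissible* always in the first case, and when \(\alpha k\) is an integer in the second. Let \(F_\alpha\) be the RKHS on \(\mathbb C^d\) with kernel \(\kappa^\alpha\), and let \(F_0=\mathbb C\). Integration of monomials shows that \(F_\alpha\) consists of all entire functions with
\[
\|h\|^2=c_\alpha\int|h(z)|^2\kappa(z,z)^{-\alpha}\,d\mu(z)<\infty. \tag{1}
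\]
Here \(d\mu=e^{-\psi}dz\), with \(dz\) the Lebesgue measure on \(\mathbb C^d\). In the Gaussian case, \(\psi=d\log\pi\) and \(c_\alpha=\alpha^d\) [4]. In the polynomial case, \(\psi=(d+1)\log(1+|z|^2)+\text{const}\) and \(c_\alpha=\binom{\alpha k+d}{d}/\binom{k+d}{d}\). In both cases \(\psi\) and \(\log\kappa(z,z)\) are plurisubharmonic, and
\[
c_1=1,\qquad 1\le c_\beta/c_\alpha\le(\beta/\alpha)^d\quad(\alpha\le\beta). \tag{2}
\]

Let \(e_\alpha(z)=\kappa(\cdot,z)^\alpha\kappa(z,z)^{-\alpha/2}\) be the normalized kernel functions, and write \(e=e_1\). Then \(\langle h,e_\alpha(z)\rangle=h(z)\kappa(z,z)^{-\alpha/2}\).

We identify \(F_1\) isometrically with \(\mathcal H_K\). The identification is restriction to \(\mathbb R^d\), followed in the Gaussian case by multiplication by \(e^{-|x|^2/2}\) [25]. Up to nonzero scalar factors, \(G_K^{\mathbb C}=\{e(z):z\in\mathbb C^d\}\). In the Gaussian case \(e(x)=K(\cdot,x)\) for real \(x\).

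The (Berezin) *symbol* of an operator \(A\) on \(F_\alpha\) is \(\hat A(z)=\langle Ae_\alpha(z),e_\alpha(z)\rangle\). By (1), for \(A\ge0\),
\[
\operatorname{tr}A=c_\alpha\int\hat A\,d\mu. \tag{3}
\]

**Hankel forms.** The assignment \(e_{\alpha+\beta}(z)\mapsto e_\alpha(z)\otimes e_\beta(z)\) preserves inner products. It therefore extends to an isometry
\[
V_{\alpha,\beta}:F_{\alpha+\beta}\to F_\alpha\otimes F_\beta ,
\]
whose adjoint is multiplication: \(V_{\alpha,\beta}^*(u\otimes v)=uv\) [2].

For \(f\in F_1\), the tensor \(V_{\alpha,1-\alpha}f\) represents the *Hankel form* \((u,v)\mapsto\langle uv,f\rangle\). Let \(R_\alpha\) be the positive trace-class operator on \(F_\alpha\) defined by
\[
\operatorname{tr}(R_\alpha A)=\langle(A\otimes I)V_{\alpha,1-\alpha}f,\,V_{\alpha,1-\alpha}f\rangle .
\]
Its eigenvalues are the squared singular values of the Hankel form. Hence \(\operatorname{tr}R_\alpha=\|f\|^2\), and \(R_\alpha\) and \(R_{1-\alpha}\) have the same nonzero eigenvalues.

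Let \(\alpha_0=1/2\) in the Gaussian case and \(\alpha_0=\lceil k/2\rceil/k\) in the polynomial case. With \(s_1\ge s_2\ge\dots\) the singular values of \(V_{\alpha_0,1-\alpha_0}f\), define
\[
\tau_n(f)=\Big(\sum_{l>n}s_l^2\Big)^{1/2}.
\]

**Proposition 2.1** *(i) For every \(f\in\mathcal H_K\) and every \(n\),*
\[
\tau_n(f)\le\|f-\operatorname{span}_nG_K^{\mathbb C}\|\le\|f-\operatorname{span}_nG_K\|.
\]
*(ii) Let \(K\) be Gaussian and \(f=\sum_{i=1}^ma_iK(\cdot,x_i)\) with \(a_i\in\mathbb R\), \(x_i\in\mathbb R^d\). Then the nonzero \(s_l\) are the absolute values of the nonzero eigenvalues of the \(m\times m\) matrix*
\[
\mathbf H_{ij}=a_i\sqrt{K(x_i,x_j)}.
\]

*Proof.* (i) The isometry maps a network with \(n\) units to a tensor of rank at most \(n\). Apply the Eckart–Young theorem.

(ii) The image of \(f\) is \(\sum a_ie_{1/2}(x_i)\otimes e_{1/2}(x_i)\). The vectors \(e_{1/2}(x_i)\) have the real Gram matrix \(\Gamma_{ij}=\sqrt{K(x_i,x_j)}\). So the singular values are those of the symmetric matrix \(\Gamma^{1/2}\operatorname{diag}(a)\Gamma^{1/2}\), which has the same eigenvalues as \(\mathbf H\). ∎

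For \(\alpha\le\beta\), the *lift* of an operator \(A\) from \(F_\alpha\) to \(F_\beta\) is
\[
A^{(\beta)}=V_{\alpha,\beta-\alpha}^*(A\otimes I)V_{\alpha,\beta-\alpha}.
\]
Lifting preserves positivity, the identity and the symbol. Two successive lifts equal one, as is seen by testing on kernel functions. Hence
\[
\operatorname{tr}(R_\beta A^{(\beta)})=\langle A^{(1)}f,f\rangle=\operatorname{tr}(R_\alpha A). \tag{4}
\]

We use one deep result from complex analysis [24, Théorème 1].

**Theorem 2.2 (Skoda)** *Let \(\varphi\) be a continuous plurisubharmonic function on \(\mathbb C^d\) and let \(p>d+1\). Let \((g_i)\) be a finite or infinite sequence of at least \(d+1\) entire functions such that \(|g|^2=\sum|g_i|^2\) is finite, continuous and positive. If \(h\) is entire and the integral on the right below is finite, then \(h=\sum g_iq_i\) with entire \(q_i\) satisfying*
\[
\int\sum_i|q_i|^2\,|g|^{-2(p-1)}e^{-\varphi}\,dz\le\Big(1+\frac d{p-1-d}\Big)\int|h|^2|g|^{-2p}e^{-\varphi}\,dz.
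\]

The theorem is often quoted for finite sequences on pseudoconvex domains. The infinite case follows from that one. On each ball the partial sums of \(|g|^2\) converge uniformly, by Dini's theorem. One solves on growing balls with sufficiently long initial segments of \((g_i)\) and takes a weak limit in the weighted space \(L^2(\mathbb C^d;\ell^2)\).

## 3 Network approximation as low-rank approximation

The main theorem reverses the first inequality of Proposition 2.1(i). Put
\[
C(d,\varepsilon)=(32d/\varepsilon)^{d+5}.
\]

**Theorem 3.1** *Let \(K\) be the Gaussian kernel or a polynomial kernel of any degree on \(\mathbb R^d\), and let \(0<\varepsilon\le1\). For every \(f\in\mathcal H_K\) and all positive integers \(n\) and \(N\ge C(d,\varepsilon)n\),*
\[
\|f-\operatorname{span}_NG_K^{\mathbb C}\|\le(1+\varepsilon)\,\tau_n(f)\le(1+\varepsilon)\,\|f-\operatorname{span}_nG_K^{\mathbb C}\|.
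\]

In the next three lemmas we fix \(f\ne0\), \(n\ge1\), a positive number \(\delta\ge\tau_n(f)\), a number \(\theta\in(0,1/4]\) and an admissible \(\eta\le1/2\). We put
\[
\lambda=\frac{\theta\delta^2}{2^dn},\qquad D=\frac{2n}{\theta}\Big(\frac2\eta\Big)^d,\qquad B=\min\{1,\lambda/R_\eta\},\qquad\rho=\hat B.
\]
The operator \(B\) on \(F_\eta\) is defined by functional calculus and equals the identity on the kernel of \(R_\eta\). Directly from the definition,
\[
\min\{1,\lambda/\|f\|^2\}\le\rho\le1,\qquad 1-\rho\le\hat R_\eta/\lambda. \tag{5}
\]
The centres will be placed where \(\rho\) is not close to \(1\). The first lemma shows that this region has measure of order \(n\).

**Lemma 3.2** *We have \(\operatorname{tr}(R_\eta B)\le(1+\theta)\delta^2\) and \(\int(1-\rho)\,d\mu\le D\).*

*Proof.* Let \(P\) be the projection onto \(n\) leading eigenvectors of \(R_{\alpha_0}\), or the identity if the dimension is smaller than \(n\). Since \(1-\eta\ge\alpha_0\ge1/2\), we can lift \(P\) to an operator \(Q\) on \(F_{1-\eta}\). By (2)–(4),
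\[
0\le Q\le I,\qquad\operatorname{tr}Q\le2^dn,\qquad\operatorname{tr}\big(R_{1-\eta}(I-Q)\big)=\tau_n(f)^2.
\]
Take an orthonormal eigenbasis of \(R_{1-\eta}\), with eigenvalues \(\lambda_l\). Let \(Q_{ll}\in[0,1]\) be the diagonal entries of \(Q\) in this basis. As \(R_\eta\) has the same nonzero eigenvalues,
\[
\operatorname{tr}(R_\eta B)=\sum_l\min\{\lambda_l,\lambda\}\le\sum_l\big(\lambda_l(1-Q_{ll})+\lambda Q_{ll}\big)\le\delta^2+2^dn\lambda=(1+\theta)\delta^2.
\]
Consequently
\[
\operatorname{tr}(I-B)\le\#\{l:\lambda_l>\lambda\}\le2\delta^2/\lambda=2^{d+1}n/\theta .
\]
The second claim follows from (3) and \(c_\eta\ge\eta^d\). ∎

The second lemma shows that all units with small \(\rho\) are very close to one subspace of dimension of order \(n\).

**Lemma 3.3** *Let \(p\) be a positive integer with \(p\eta\le1\). There is a subspace \(U\subset F_1\) of complex dimension at most \(2pD\) such that*
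\[
\|e(z)-U\|^2\le2\rho(z)^p\qquad\text{for all }z\in\mathbb C^d.
\]

*Proof.* Let \(W:F_1\to F_\eta^{\otimes p}\otimes F_{1-p\eta}\) be the isometry with \(We(z)=e_\eta(z)^{\otimes p}\otimes e_{1-p\eta}(z)\). Put \(A=W^*(B^{\otimes p}\otimes I)W\). Then \(0\le A\le I\) and \(\hat A=\rho^p\). By (3) and Lemma 3.2,
\[
\operatorname{tr}(I-A)=\int(1-\rho^p)\,d\mu\le pD.
\]
Let \(U\) be spanned by the eigenvectors of \(I-A\) with eigenvalues greater than \(1/2\). Then \(\dim U\le2pD\), and the projection onto \(U^\perp\) is at most \(2A\). Evaluate this inequality at \(e(z)\). ∎

The third lemma represents \(f\) as an integral of units, with a density controlled by the same weight \(\rho^p\). The passage to a power of \(\rho\) parallels the Briançon–Skoda theorem on powers of ideals [7].

**Lemma 3.4** *Let \(p\) be an integer with \(p\ge d+1+d/\theta\) and \(p\eta\le1\). There is \(w\in L^2(\mu)\) such that, in the weak sense,*
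\[
f=\int w(z)e(z)\,d\mu(z),\qquad\text{and}\qquad\int|w|^2\rho^p\,d\mu\le(1+\theta)^2\delta^2.
\]

*Proof.* Let \((u_i)\) be an orthonormal basis of \(F_\eta\); it has at least \(d+1\) elements. Put \(g_i=B^{1/2}u_i\). Then \(|g(z)|^2=\rho(z)\kappa(z,z)^\eta\), which is continuous and positive.

Fix \(h\in F_1\) and put
\[
J(h)=\int|\langle h,e(z)\rangle|^2\rho(z)^{-p}\,d\mu(z).
\]
This is finite by (1) and (5). Apply Theorem 2.2 with the plurisubharmonic function \(\varphi=(1-p\eta)\log\kappa(z,z)+\psi\). The integral on its right side equals \(J(h)\). We obtain \(h=\sum g_iq_i\) with
\[
\int\sum_i|q_i|^2\,\rho^{-(p-1)}\kappa(z,z)^{-(1-\eta)}\,d\mu\le(1+\theta)J(h).
\]
Since \(\rho\le1\) and \(c_{1-\eta}\le1\), formula (1) gives \(q_i\in F_{1-\eta}\) and \(\sum\|q_i\|^2\le(1+\theta)J(h)\).

Let \(Y=\sum u_i\otimes q_i\) and \(V=V_{\eta,1-\eta}\). Then \(h=V^*(B^{1/2}\otimes I)Y\). By Lemma 3.2,
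\[
|\langle h,f\rangle|^2=|\langle Y,(B^{1/2}\otimes I)Vf\rangle|^2\le\|Y\|^2\operatorname{tr}(R_\eta B)\le(1+\theta)^2\delta^2J(h).
\]
Thus \(\langle h,e(\cdot)\rangle\mapsto\langle h,f\rangle\) is a functional of norm at most \((1+\theta)\delta\) on a subspace of \(L^2(\rho^{-p}\mu)\). Let \(v\) represent it, with the same norm bound, and take \(w=v\rho^{-p}\). By (5), \(w\in L^2(\mu)\). ∎

The last lemma is a Maurey–Jones–Barron theorem relative to a subspace. Estimates of this type, which combine exact matching with sampling, appear in [13, 18, 23]. The proof uses rounding in the manner of [6].

**Lemma 3.5** *Let \(U\) be a subspace of dimension \(r\) of a real Hilbert space. Let \(f=\sum w_ig_i\) be a finite sum with \(w_i>0\). Suppose \(\|g_i-U\|\le\sigma_i\) with \(\sigma_i>0\), and put \(t=\sum w_i\sigma_i\). For every positive integer \(M\) there are \(w_i'\ge0\), at most \(2r+M+3\) of them nonzero, such that \(f'=\sum w_i'g_i\) satisfies*
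\[
\sum w_i'=\sum w_i,\qquad f-f'\perp U,\qquad\|f-f'\|\le t\sqrt{2/M}.
\]

*Proof.* Put \(v_i=g_i/\sigma_i\) and \(y_i=Mw_i\sigma_i/t\). Then \(\sum y_i=M\) and \(f=(t/M)\sum y_iv_i\). We modify \(y\) step by step.

Let \(S\) be the set of its currently noninteger coordinates, and suppose \(|S|\ge2(r+2)\). The vectors \(u\in\mathbb R^S\) with
\[
\sum u_i=0,\qquad\sum u_i/\sigma_i=0,\qquad\sum u_iv_i\perp U
\]
form a subspace of dimension at least \(|S|/2\). The quadratic form \(u\mapsto\|\sum u_iP_{U^\perp}v_i\|^2\) on \(\mathbb R^S\) has trace at most \(|S|\). So this subspace contains a unit vector \(u\) with \(\|\sum u_iv_i\|^2\le2\).

Add \(su\) to \(y\), where \(s\) is a random variable with mean zero and two values: the first positive and the first negative number at which a coordinate in \(S\) becomes an integer. Each step shrinks \(S\). The process stops at a random vector \(y'\) with at most \(2r+3\) noninteger coordinates.

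Each \(y_i'\) lies in \([\lfloor y_i\rfloor,\lceil y_i\rceil]\) and has mean \(y_i\), so its variance is at most \(y_i\). Orthogonality of martingale increments gives
\[
\mathbb E\Big\|\sum(y_i'-y_i)v_i\Big\|^2\le2\,\mathbb E|y'-y|^2\le2M.
\]
Since \(\sum y_i'=M\), at most \(M\) coordinates of \(y'\) are positive integers. Choose an outcome with squared error at most \(2M\) and put \(w_i'=ty_i'/(M\sigma_i)\). ∎

We apply this lemma to complex spaces by regarding them as real ones, which doubles the dimension of \(U\).

*Proof of Theorem 3.1.* The second inequality is Proposition 2.1. For the first, we may assume \(f\ne0\). It suffices to achieve the error \((1+\varepsilon)\delta\) for each positive \(\delta\ge\tau_n(f)\). Put
\[
\theta=\varepsilon/4,\qquad p=\lceil d/\theta\rceil+d+1\le7d/\varepsilon.
\]
If \(K\) is polynomial with \(k<p\), then \(\dim F_1\le p^d\), and \(f\) is itself a network with at most \(p^d\) units. In all other cases there is an admissible \(\eta\in[1/(2p),1/p]\).

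Take \(U\) and \(w\) from Lemmas 3.3 and 3.4, and let
\[
Z=\{z:\rho(z)^p<1-\theta\}.
\]
On \(Z\) we have \(1-\rho>\theta/p\), so \(\mu(Z)\le pD/\theta\) by Lemma 3.2. Write \(f=f_0+f_1\), where \(f_0\) is the integral of \(w(z)e(z)\) over \(Z\) and \(f_1\) is the integral over its complement. By (1) and the Cauchy–Schwarz inequality,
\[
\|f_1\|\le\Big(\int_{\mathbb C^d\setminus Z}|w|^2d\mu\Big)^{1/2}\le\frac{(1+\theta)\delta}{\sqrt{1-\theta}}\le(1+\theta)^2\delta.
\]

For \(f_0\) we use the distance bounds \(\sigma(z)=\sqrt2\rho(z)^{p/2}\). They satisfy
\[
t:=\int_Z|w|\sigma\,d\mu\le(1+\theta)\delta\sqrt{2pD/\theta}.
\]
The measure \(|w|\,d\mu\) is finite on \(Z\). So the pair \((f_0,t)\) can be approximated arbitrarily well by replacing this measure with a finitely supported measure on \(Z\) of the same mass. The phase of \(w\) is absorbed into the units.

Apply Lemma 3.5 to the resulting finite sum, with \(M=\lceil4pD/\theta^3\rceil\). It yields a network \(g\) whose distance from \(f_0\) is at most \(\theta(1+\theta)\delta\), plus an arbitrarily small amount. Since \((1+\theta)(1+2\theta)<1+\varepsilon\), we can achieve \(\|f-g\|\le(1+\varepsilon)\delta\).

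Finally, \(D\le8(4p)^dn/\varepsilon\), and the number of units is at most
\[
8pD+M+3\le268\,pD/\varepsilon^3\le C(d,\varepsilon)n.\qquad∎
\]

For later use, note that the network just constructed has the form
\[
g=\sum_lb_le(z_l),\qquad z_l\in Z,\qquad\sum_l|b_l|=\int_Z|w|\,d\mu. \tag{6}
\]

Theorem 3.1 compares the two error sequences term by term. It therefore applies equally to algebraic, exponential and irregular rates. By the Bargmann transform [4], it also holds in the norm of \(L^2(\mathbb R^d)\) for Gaussians of one fixed width with free centres and free modulation frequencies. In that case \(\tau_n\) is computed from the transform of the target.

In the polynomial case, \(F_{j/k}\) is isometric to the space of symmetric tensors of order \(j\) on \(\mathbb C^{d+1}\) with the Frobenius norm. The units are tensor powers, and \(V_{\alpha_0,1-\alpha_0}\) rearranges a tensor into a matrix. This gives the following statement.

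**Corollary 3.6** *Let \(S\) be a symmetric tensor of order \(k\ge2\) on \(\mathbb C^{d+1}\), and let \(0<\varepsilon\le1\). Suppose that the matrix obtained by grouping its first \(\lceil k/2\rceil\) and its last \(\lfloor k/2\rfloor\) indices is within Frobenius distance \(\delta\) of a matrix of rank \(n\ge1\). Then the distance of \(S\) from the tensors of complex symmetric rank at most \(\lceil C(d,\varepsilon)n\rceil\) is at most \((1+\varepsilon)\delta\). The constant does not depend on \(k\).*

## 4 Real centres and centres at the data

From now on \(K\) is the Gaussian kernel. In the next two theorems,
\[
f=\sum_{i=1}^ma_iK(\cdot,x_i),\qquad a_i\in\mathbb R,\ x_i\in\mathbb R^d .
\]
There is no restriction on the number or the position of the points \(x_i\). The first theorem concerns ordinary radial-basis-function networks.

**Theorem 4.1** *For \(0<\varepsilon\le1\) there is a constant \(C'(d,\varepsilon)\) with the following property. For every such \(f\), every \(n\ge1\) and every positive \(\delta\ge\tau_n(f)\),*
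\[
\|f-\operatorname{span}_NG_K\|\le(1+\varepsilon)\delta\qquad\text{whenever}\qquad N\ge C'(d,\varepsilon)\,n\log\big(2+\|a\|_1/\delta\big).
\]

*Proof.* Assume \(f\neq0\). If \(n\ge\|a\|_1^2/\delta^2\), the Maurey–Jones–Barron theorem suffices. So let \(n<\|a\|_1^2/\delta^2\) and put \(\Lambda=\log(2+\|a\|_1/\delta)\). Below, \(O(\cdot)\) hides constants depending only on \(d\) and \(\varepsilon\).

Take the network (6), constructed with \(\varepsilon/2\) in place of \(\varepsilon\). We have \(\|f\|\le\|a\|_1\) and \(\|a\|_1^2/\lambda\le e^{O(\Lambda)}\). So (5) gives \(\rho\ge e^{-O(\Lambda)}\), and the Cauchy–Schwarz inequality gives
\[
\sum|b_l|\le(1+\theta)\delta\,\mu(Z)^{1/2}(\inf\rho)^{-p/2}\le\delta e^{O(\Lambda)}.
\]

Next we bound the imaginary parts of the centres. Since \(|\langle e_\eta(x_i),e_\eta(z)\rangle|=e^{-\eta|x_i-z|^2/2}\),
\[
\hat R_\eta(z)=\Big\|\sum_ia_i\langle e_\eta(x_i),e_\eta(z)\rangle e_{1-\eta}(x_i)\Big\|^2\le\|a\|_1^2\,e^{-\eta|\operatorname{Im}z|^2}.
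\]
On \(Z\), (5) gives \(\theta/p<1-\rho\le\hat R_\eta/\lambda\). Hence \(|\operatorname{Im}z_l|^2=O(\Lambda)\).

We claim that for all \(c,\omega\in\mathbb R^d\) and every positive integer \(L\),
\[
\|e(c+i\omega)-\operatorname{span}_LG_K\|^2\le2^{-L}e^{|\omega|^2}. \tag{7}
\]
Real translations are unitary on \(\mathcal H_K\) and preserve \(G_K\), so we may take \(c=0\). As a function of \(\zeta\in\mathbb C^d\),
\[
e(i\omega)=e^{-|\omega|^2/2}\sum_{j\ge0}\frac{(-i\,\omega\cdot\zeta)^j}{j!}.
\]
The terms are orthogonal in \(F_1\), with squared norms \(e^{-|\omega|^2}|\omega|^{2j}/j!\). Those with \(j\ge L\) contribute at most \(2^{-L}e^{|\omega|^2}\). By finite differences, the sum of the others is a limit in \(F_1\), as \(s\to0\), of linear combinations of the \(L\) functions \(e^{ls\,\omega\cdot\zeta}\), \(0\le l<L\). These are multiples of units with real centres, which proves (7).

Choose \(L=O(\Lambda)\) so large that replacing each unit of \(g\) according to (7) changes \(g\) by at most \(\varepsilon\delta/2\). The resulting network has \(O(n\Lambda)\) real centres. ∎

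When the coefficients are nonnegative, the logarithm is unnecessary and no new centres are needed. This case includes Parzen estimators and kernel mean embeddings of samples.

**Theorem 4.2** *Let \(a_i\ge0\) for all \(i\), and let \(0<\varepsilon\le1\). For every \(n\ge1\) there are \(a_i'\ge0\), at most \(C(d,\varepsilon)n\) of them nonzero, such that*
\[
\Big\|f-\sum_ia_i'K(\cdot,x_i)\Big\|\le(1+\varepsilon)\,\tau_n(f)\le(1+\varepsilon)\,\|f-\operatorname{span}_nG_K^{\mathbb C}\|.
\]

*Proof.* The allowed approximants form a finite union of closed cones. So it suffices to treat \(f\ne0\) and to achieve the error \((1+\varepsilon)\delta\) for each positive \(\delta\ge\tau_n(f)\). Use \(B\), \(\rho\) and \(D\) from Section 3, with \(\theta=\varepsilon/4\) and \(\eta=\theta/(4d)\).

Put \(\rho_i=\rho(x_i)\) and split \(f=f_0+f_1\), where
\[
f_0=\sum a_i(1-\rho_i)e(x_i),\qquad f_1=\sum a_i\rho_ie(x_i).
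\]
Both parts will be controlled by the vector \(v=\sum a_i\rho_ie_{1-2\eta}(x_i)\). We first show that
\[
\|v\|\le(1+\theta)\delta. \tag{8}
\]

Write \(u^*(z)=\overline{u(\bar z)}\). Let \((u_l)\) be an orthonormal eigenbasis of \(B\), with eigenvalues \(\beta_l\). Then \((u_l^*)\) is also an orthonormal basis, so \(\sum|u_l^*(z)|^2=\kappa(z,z)^\eta\). For \(h\in F_{1-2\eta}\) put \(Y=\sum u_l\otimes(u_l^*h)\). By (1), \(Y\in F_\eta\otimes F_{1-\eta}\) and
\[
\|Y\|^2=\frac{c_{1-\eta}}{c_{1-2\eta}}\|h\|^2\le(1+2\eta)^d\|h\|^2\le(1+\theta)\|h\|^2.
\]
For real \(x\),
\[
\langle(B\otimes I)Y,\,e_\eta(x)\otimes e_{1-\eta}(x)\rangle=\sum_l\beta_l|\langle u_l,e_\eta(x)\rangle|^2\,\langle h,e_{1-2\eta}(x)\rangle=\rho(x)\langle h,e_{1-2\eta}(x)\rangle.
\]
Summing with the weights \(a_i\) gives \(\langle h,v\rangle=\langle Y,(B\otimes I)V_{\eta,1-\eta}f\rangle\). The second vector has squared norm \(\operatorname{tr}(R_\eta B^2)\le(1+\theta)\delta^2\), by Lemma 3.2. This proves (8).

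The numbers \(a_i\rho_i\) are nonnegative, and \(0\le K\le K^{1-2\eta}\) pointwise. Expanding the squared norms gives
\[
\|f_1\|\le\|v\|\le(1+\theta)\delta .
\]

To treat \(f_0\), lift \(I-B\) to \(F_{1/2-\eta}\). The lift has symbol \(1-\rho\) and, by (3), trace at most \(D\). Let \(\xi_l\in[0,1]\) be its eigenvalues and \(v_l\) corresponding orthonormal eigenvectors. The function
\[
h=V_{1/2-\eta,\,1/2-\eta}^*\sum_l\xi_l\,v_l\otimes v_l^*\in F_{1-2\eta}
\]
satisfies \(\|h\|^2\le\sum\xi_l^2\le D\). For real \(x\) it satisfies \(\langle h,e_{1-2\eta}(x)\rangle=1-\rho(x)\). By (8),
\[
\sum_ia_i(1-\rho_i)\rho_i=\langle h,v\rangle\le(1+\theta)\delta\sqrt D.
\]

Lemma 3.3 with \(p=2\) gives a subspace \(U\) of real dimension at most \(8D\) with \(\|e(x_i)-U\|\le\sqrt2\rho_i\). Apply Lemma 3.5 to the nonzero terms of \(f_0\), with \(M=\lceil4D/\theta^2\rceil\). It gives a nonnegative combination of the \(e(x_i)\) within \(\theta(1+\theta)\delta\) of \(f_0\). Its distance from \(f\) is at most \((1+\theta)^2\delta\le(1+\varepsilon)\delta\).

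Here \(D=8(32d/\varepsilon)^dn/\varepsilon\). The number of units is at most \(16D+M+3\le84D/\varepsilon^2\le C(d,\varepsilon)n\). ∎

Thus, for nonnegative expansions, the freedom to move the centres and to use weights of both signs saves at most a constant factor in the number of units, once a factor \(1+\varepsilon\) in the error is tolerated.

The next proposition shows that the three restrictions met so far are needed.

**Proposition 4.3** *Let \(K\) be the Gaussian kernel.*

*(i) Any constant that can replace \(C(d,\varepsilon)\) in Theorem 3.1 is at least \(2^{d-1}/(d+1)\).*

*(ii) The logarithm in Theorem 4.1 cannot be replaced by a function of \(\|a\|_1/\delta\) of smaller order, even for \(d=1\) and \(n=2\).*

*(iii) Let \(d=1\). For all positive integers \(N\) and \(L\) there is a signed expansion \(f=\sum a_iK(\cdot,x_i)\) whose distance from \(\operatorname{span}_N\{K(\cdot,x_i)\}\) exceeds \(L\,\|f-\operatorname{span}_1G_K\|\).*

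*Proof.* (i) Let \(f\in F_1\) be a polynomial of degree at most \(2q\). Then \(\langle uv,f\rangle=0\) whenever neither \(u\) nor \(v\) has terms of degree at most \(q\). Hence \(\tau_n(f)=0\) for \(n=2\binom{q+d}d\).

The Taylor polynomials of degree \(2q\) of networks with \(N\) units lie in the image of a polynomial map on \(\mathbb C^{N(d+1)}\). They can be dense among all such \(f\) only if \(N(d+1)\ge\binom{2q+d}d\). Let \(q\to\infty\).

(ii) Fix \(N\) and put \(\omega=\pi\sqrt N\), \(\delta=e^{-N/2}/4\) and \(f_0(x)=e^{-x^2/2}\cos\omega x\). Then \(f_0\in\operatorname{span}_2G_K^{\mathbb C}\). At the points \(l/\sqrt N\), \(0\le l\le N\), the values of \(f_0\) alternate in sign and have modulus at least \(4\delta\). A real network with \(N\) real centres has at most \(N-1\) sign changes. The RKHS norm dominates the supremum norm, so \(\|f_0-\operatorname{span}_NG_K\|\ge4\delta\).

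The Fourier transform of \(f_0\) is that of the Gaussian multiplied by \(e^{-\omega^2/2}\cosh\omega\xi\). Cut this multiplier off smoothly between \(|\xi|=c\sqrt N\) and \(|\xi|=2c\sqrt N\). The squared RKHS norm of the change is at most a constant times
\[
\int_{|\xi|>c\sqrt N}e^{2\omega|\xi|-\xi^2/2}\,d\xi .
\]
It is therefore below \(\delta^2/4\) for a large absolute constant \(c\). The truncated multiplier and its derivative have \(L^2\) norms at most \(e^{O(N)}\), so it is the Fourier transform of a function with \(L^1\) norm at most \(e^{O(N)}\).

Discretizing the corresponding convolution gives a finite real expansion \(f\) with \(\|f-f_0\|\le\delta\) and \(\|a\|_1\le e^{O(N)}\). It satisfies \(\tau_2(f)\le\delta\) and \(\log(2+\|a\|_1/\delta)=O(N)\), while \(\|f-\operatorname{span}_NG_K\|\ge3\delta\).

(iii) For \(x_1,\dots,x_N\in[-1,1]\), the polynomial \(h(z)=\prod(z-x_l)\) is orthogonal to every \(e(x_l)\). Its norm is bounded in terms of \(N\), and \(|h(2)|\ge1\). So the distance of \(e(2)\) from all networks with \(N\) centres in \([-1,1]\) is at least some \(c_N>0\). By the identity theorem, the units with centres in \([-1,1]\) span a dense subspace. Take \(f\) in this subspace sufficiently close to \(e(2)\). ∎

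## 5 A two-sided version of the Representer Theorem

Let \((x_i,y_i)\in\mathbb R^d\times\mathbb R\), \(i=1,\dots,m\), be a sample with \(|y_i|\le b\), and let \(\gamma>0\). For the Gaussian kernel, consider the regularized empirical error
\[
\mathcal E_{\gamma,K}(g)=\frac1m\sum_{i=1}^m|g(x_i)-y_i|^2+\gamma\|g\|^2.
\]
Its unique minimum point is \(g^o=\sum a_iK(\cdot,x_i)\), where \((\mathbf K+\gamma mI)a=y\) and \(\mathbf K_{ij}=K(x_i,x_j)\) [10]. The loss caused by allowing only \(n\) units from a set \(G\) is
\[
\Delta_n(G)=\inf_{g\in\operatorname{span}_nG}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o).
\]

Two quantities enter the estimates, and each is obtained from an \(m\times m\) eigenvalue problem. The first is \(\tau_n=\tau_n(g^o)\), given by the matrix \(\mathbf H\) of Proposition 2.1. The second is the effective dimension
\[
d_\gamma=\sum_l\min\{1,t_l/\gamma\}\le1/\gamma,
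\]
where \(t_l\) are the eigenvalues of \(\mathbf K/m\). Put \(n_\gamma=\lceil4d_\gamma\rceil+5\).

**Theorem 5.1** *For every sample, every \(\gamma>0\) and every positive integer \(n\), the following hold.*

*(i) \(\Delta_n(G_K)\ge\Delta_n(G_K^{\mathbb C})\ge\gamma\tau_n^2\).*

*(ii) Let \(\delta\ge\tau_n\), and let \(G\) and \(N\) be as in one of the following cases:*

- *(a) \(G=G_K^{\mathbb C}\) and \(N\ge C(d,1)n\);*
- *(b) \(G=G_K\), \(\delta>0\) and \(N\ge C'(d,1)\,n\log\big(2+b/(\gamma\delta)\big)\);*
- *(c) all \(a_i\ge0\), \(G=\{K(\cdot,x_i):i=1,\dots,m\}\) and \(N\ge C(d,1)n\).*

*Then*
\[
\Delta_N(G)\le4(1+\gamma)\delta^2\qquad\text{and}\qquad\Delta_{N+n_\gamma}(G)\le16\gamma\delta^2.
\]

*Proof.* Let \(Th=\frac1m\sum h(x_i)K(\cdot,x_i)\). This is a positive operator of trace one, with the same nonzero eigenvalues as \(\mathbf K/m\). As the functional is quadratic,
\[
\mathcal E_{\gamma,K}(g^o-h)-\mathcal E_{\gamma,K}(g^o)=\langle Th,h\rangle+\gamma\|h\|^2. \tag{9}
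\]
Part (i) follows from (9) and Proposition 2.1.

For (ii), note that \(a_i=(y_i-g^o(x_i))/(\gamma m)\) and \(\mathcal E_{\gamma,K}(g^o)\le\mathcal E_{\gamma,K}(0)\le b^2\). Hence \(\|a\|_1\le b/\gamma\). Theorem 3.1, 4.1 or 4.2, with \(\varepsilon=1\), gives \(\|g^o-\operatorname{span}_NG\|\le2\delta\). The first estimate now follows from (9).

For the second, take \(g\in\operatorname{span}_NG\) and put \(h=g^o-g\). Let \(U\) be spanned by the eigenvectors of \(T\) with eigenvalues greater than \(\gamma\). Put \(r=\dim_{\mathbb C}U\) and \(s=d_\gamma-r\). Let \(u\in U\) solve \(Tu=P_Uh\). Then
\[
P_Uh=\frac1m\sum u(x_i)K(\cdot,x_i),\qquad\frac1m\sum|u(x_i)|^2\le\frac{\|P_Uh\|^2}\gamma,\qquad\frac1m\sum\|K(\cdot,x_i)-U\|^2=\gamma s.
\]
By the Cauchy–Schwarz inequality,
\[
\frac1m\sum|u(x_i)|\,\|K(\cdot,x_i)-U\|\le\sqrt s\,\|P_Uh\|.
\]

Apply Lemma 3.5 to this expansion of \(P_Uh\), with \(M=\lceil2s\rceil+1\) and with \(\sigma_i\) slightly larger than the distances. It gives a network \(g'\) with at most \(4r+M+3\le n_\gamma\) centres among the data such that
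\[
P_Uh-g'\perp U,\qquad\|P_Uh-g'\|\le\|P_Uh\|.
\]
(If \(P_Uh=0\), take \(g'=0\).) Then \(h-g'\perp U\) and \(\|h-g'\|^2\le2\|h\|^2\). Since \(T\le\gamma I\) on \(U^\perp\), formula (9) bounds the loss of \(g+g'\) by \(4\gamma\|h\|^2\). Take the infimum over \(g\). ∎

In cases (a) and (c) we may take \(\delta=\tau_n\). For \(n\ge d_\gamma\) this gives
\[
\tfrac1{16}\,\Delta_{C_dn}(G)\le\gamma\tau_n^2\le\Delta_n(G_K^{\mathbb C}),
\]
with an integer \(C_d\) depending only on \(d\). In this range, the eigenvalues of \(\mathbf H\) determine the loss for the given sample, up to constant factors in the loss and in the number of units. Case (b) gives the corresponding statement for real centres, with one logarithmic factor in the number of units. For \(n\) much smaller than \(d_\gamma\), our upper and lower bounds on the loss differ by the factor \(4(1+\gamma)/\gamma\).

The singular values of the Hankel form of \(g^o\) sum to at most \(\|a\|_1\), so \(\tau_n\le\|a\|_1/\sqrt n\). Up to constants depending on \(d\), Theorem 3.1 therefore contains the Maurey–Jones–Barron rate used in [16], here for complex centres. Whenever the singular values decay faster, it gives the faster rate together with a matching lower bound. The older bound retains the advantage of being independent of the dimension, which by Proposition 4.3(i) is impossible for Theorem 3.1.
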